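# Age-Dependent Differential Privacy: Square-Root Composition and a Lower Bound for Real-Time Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-dependent differential privacy (DP), introduced by Zhang, Wei, Berry, and Huang, protects each user's current state against an observer of all past releases. With one fresh release per time slot, their composition bound grows linearly in the mixing time $\tau$ of the data. We study how far this can be improved for $n$ independent, stationary, finite Markov users with known laws. Privacy is pure, with peak risk $\epsilon\le1$, and accuracy is averaged over the data. We first show that adaptively chosen noisy sums and additive-score exponential mechanisms can be simulated without delay at a privacy cost proportional to $\sqrt\tau$, up to logarithms and for state spaces of any size. As a result, every sum of bounded user statistics can be tracked forever with mean-square error $O(\min\{n,\ \tau\ln n/\epsilon^2,\ \tau^2/\epsilon^2\})$. We then exhibit a chain on which every mechanism, under any publishing and aging policy, has mean-square error $\Omega(\min\{n,\ \tau\ln(2+n\epsilon^2/\tau)/\epsilon^2,\ \tau^2/\epsilon^2\})$. The bounds agree up to constants when $n\le\tau/\epsilon^2$ or $n\ge(\tau/\epsilon^2)^{1+a}$ for a fixed $a>0$, and up to a factor $O(\ln n)$ otherwise. Our mechanisms take time exponential in $\tau$.

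## I. Introduction

### A. Background

A platform that reports traffic levels or electricity demand queries the same users indefinitely. Under classical DP, the privacy loss then grows without bound. Zhang *et al.* [1] observed that old releases say little about the present when the data mix, and they defined age-dependent DP to capture this effect.

Their composition theorem bounds the peak risk of infinitely many releases. Suppose that an $\epsilon_C$-DP answer about fresh data is published in every slot, and that temporal correlation decays geometrically on a time scale $\tau$. In the high-privacy regime, the bound is then of order $\tau\epsilon_C$. A target risk $\epsilon$ therefore calls for noise of order $\tau/\epsilon$. Sharper and adaptive composition were left as future work in [1].

**Question 1.** *Can real-time releases compose at a cost sublinear in the mixing time?*

The advanced composition theorem [2] does not answer this question. It gives a square-root rate by allowing privacy to fail with a small probability, which the definition in [1] forbids. Under pure DP, packing arguments make a linear rate necessary if accuracy is required on every database [3].

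The model of [1] leaves one opening. The platform knows the law of the data, and mean-square error is averaged over that law. A mechanism may thus give up accuracy on unlikely trajectories, although it must stay private on all of them. The difficulty is that it must answer before it has seen the rest of the trajectory.

**Question 2.** *What is the smallest error that can be guaranteed from the number of users, the mixing time, and the peak risk?*

### B. Contributions

The results on age-dependent DP below assume independent stationary finite Markov users with known laws, and $\epsilon\le1$.

- *Online composition with pure privacy.* We simulate $k$ adaptive *additive queries* of strength $\eta$, a class that contains noisy sums and exponential mechanisms with additive scores. At constant simulation error, the privacy loss is $O(\eta\sqrt{k\ln(nk)})$ whenever this quantity is small. Privacy holds for all data, and accuracy holds on average (Theorem 1).
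- *Sequential composition.* With one such query per slot forever, the peak risk is $O(\eta\sqrt{\tau\ln(n\tau/\beta)}\,\ln(2/\beta))$. Here $\beta$ is the total variation error allowed per block of $\tau$ slots (Theorem 2).
- *Tradeoff.* Sums of bounded statistics can be tracked with mean-square error $O(\tau\ln n/\epsilon^2)$, compared with $O(\tau^2/\epsilon^2)$ from linear composition (Theorem 3).
- *Lower bound.* In the worst case over chains, the smaller of these two bounds is optimal up to constants when $n\ge(\tau/\epsilon^2)^{1+a}$ for a fixed $a>0$ (Theorem 4). In particular, the factor $\ln n$ cannot be removed, and the linear rate becomes optimal once $n\ge2^\tau\tau/\epsilon^2$.

Section II discusses earlier work, and Section III sets up the model. Section IV treats one block of queries, and Section V treats an infinite horizon. Section VI proves the lower bound, and Section VII concludes.

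## II. Related Work

### A. Privacy of Time-Varying Data

Age-dependent DP [1] is closely related to Pufferfish privacy [4], and Luo *et al.* [5] built on it for correlated sequences. Song and Chaudhuri [6] and Bai *et al.* [7] gave conditions under which Pufferfish guarantees compose linearly. Koufogiannis and Pappas [8] protected the current state of a linear system whose input can also be perturbed. *These works do not give a square-root rate in the mixing time for general Markov users.*

### B. Beyond Linear Composition under Pure Privacy

**Worst-case data.** Hardt and Talwar [3] improved on independent noise for linear queries. Lin *et al.* [9] converted approximate DP into pure DP at a cost that depends on the output dimension. Fitzsimons [10] and Zou [11] studied square-root rates for pure-DP query release over a finite universe. *Guarantees that hold for every database cannot beat the linear rate here, because a user's record is a trajectory with up to exponentially many possible values (Section III-C).*

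**Random data.** A mechanism that is private on typical databases can be extended to all databases [12]. Reductions from robust statistics [13], [14] show that, for well-behaved distributions, $k$ sums can be estimated with a privacy error of about $\sqrt k/\epsilon$ each. This is the closest precedent for our rate. *These constructions read complete records before producing any output, whereas ours answers each query as its data arrive.*

### C. Origins of the Techniques

Our mechanism stops using a user whose account exceeds a budget, as individual privacy filters do [15]. It also uses a standard betting martingale [16]. The accuracy proof relies on the fact that a private transcript changes the law of a record only slightly, as in adaptive data analysis [17]. The lower bound combines Fano's inequality and group privacy with the device, familiar from robust mean estimation, of moving a tail of the distribution [18]. To our knowledge, the harmonic-mean construction of Section IV is new.

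## III. Model and Preliminary

### A. Model

*Users:* There are $n\ge2$ users. The states $x_{i,t}$, $t=0,1,\dots$, form independent stationary Markov chains on finite sets, and every state has positive stationary probability. The database is $X_t=(x_{1,t},\dots,x_{n,t})$. The platform knows the chains.

*Mixing:* Let $\hat P_{i,t}$ be the $t$-step kernel of user $i$'s reversed chain. As in [1], let
$$\Delta(t)=\max_i\max_{u,u'}\ \mathrm{TV}\big(\hat P_{i,t}(u,\cdot),\hat P_{i,t}(u',\cdot)\big).$$
For an integer $\tau\ge1$, the users are *$\tau$-mixing* if $\Delta(\tau)\le1/2$.

*Mechanism:* In slot $t\ge1$, the platform computes an output $Y_t$ from $X_0,\dots,X_t$ and its own randomness. It may keep state. This covers every publishing and aging policy of [1], followed by any causal estimator.

**Definition 1 (Peak Risk [1]).** A mechanism has peak risk at most $\epsilon$ if
$$\Pr[(Y_1,\dots,Y_t)\in\mathcal W\mid X_t=X]\le e^\epsilon\Pr[(Y_1,\dots,Y_t)\in\mathcal W\mid X_t=X']$$
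for all $t$, all events $\mathcal W$, and all $X,X'$ that differ in one user.

*Utility:* For a sum $F_t=\sum_if_i(x_{i,t})$ with $|f_i|\le1$, the peak error is $\sup_t\mathbb E(Y_t-F_t)^2$. Take its infimum over mechanisms with peak risk at most $\epsilon$, and then the supremum over all $\tau$-mixing users and all such sums. We denote the result by $\mathrm{MSE}^*(n,\tau,\epsilon)$.

### B. Additive Queries

**Definition 2 (Additive Query).** An *$\eta$-additive query* assigns to each user's data a feature vector $w_i\in[-1,1]^d$. It also specifies, for every $F\in\mathbb R^d$, a positive probability density $p(\cdot\mid F)$ with respect to a fixed base measure, of the form
$$\frac1{p(y\mid F)}=\sum_{\lambda\in\Lambda}m(y,\lambda)\,e^{\langle\lambda,F\rangle}.\tag{1}$$
Here $m\ge0$, and $\Lambda$ is a finite set of vectors with $\|\lambda\|_1\le\eta$, called *tilts*. The *ideal answer* is a sample from $p(\cdot\mid\sum_iw_i)$.

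By (1),
$$p(y\mid F')\le e^{\eta\|F-F'\|_\infty}\,p(y\mid F),\tag{2}$$
so the ideal answer is $2\eta$-DP. Two examples matter most.

- *Noisy sums.* Take $d=1$ and $p(y\mid F)=\eta/(\pi\cosh(\eta(y-F)))$. The tilts are $\pm\eta$. The noise has mean zero and variance $\pi^2/(4\eta^2)$.
- *Exponential mechanisms with additive scores* [19]. Take $y\in\{1,\dots,d\}$ and $p(y\mid F)\propto e^{\eta F_y/2}$. Then $1/p(y\mid F)=\sum_{y'}e^{\eta(F_{y'}-F_y)/2}$, which has the form (1).

### C. A Motivating Example

**Example 1 (Sliding Window).** Let $\xi_{i,t}$, $t\in\mathbb Z$, be independent uniform signs. Set $x_{i,t}=(\xi_{i,t-\tau+1},\dots,\xi_{i,t})$ and $F_t=\sum_i\xi_{i,t}$. Then $\Delta(\tau)=0$.

Suppose that the platform publishes the ideal noisy sum in every slot. Given $X_t$, the last $\tau$ answers are independent. Negating one user's window gives each of them a likelihood ratio that can approach $e^{2\eta}$, so the peak risk is exactly $2\eta\tau$. No sharper analysis of this mechanism can remove the linear cost. By packing [3], any mechanism that is accurate on *every* window also needs error of order $\min\{n,\tau/\epsilon\}$.

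However, a large likelihood ratio arises only when a user's signs line up with the noise. This is rare for random data, so we would like to stop counting such users. Doing so directly creates feedback: changing one user changes the noise that explains a transcript, and hence changes which other users are dropped. Identity (1) avoids this feedback, because for a fixed sequence of tilts the users contribute separate factors.

## IV. Square-Root Composition: The Single-Block Case

### A. Definitions

User $i$ holds a *record* $z_i$ in a finite set $\Omega_i$. In our application, the record is the user's trajectory during a block of slots. In each round $j=1,\dots,k$, an analyst chooses an $\eta$-additive query as a measurable function of the earlier answers. We write its components as $w_{ij}(\cdot)$, $p_j$, $m_j$, and $\Lambda_j$, and we set $F_j=\sum_iw_{ij}(z_i)$.

A mechanism is *online* if, in round $j$, it uses the records only through the values $w_{ir}(z_i)$ with $r\le j$. It may *halt*, which is visible and ends the transcript. The *ideal process with halting rate $\alpha$* halts before each round with probability $\alpha$, independently of everything else, and otherwise gives the ideal answer.

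The mechanism knows a reference law $\nu_i$ on each $\Omega_i$. A law $\mu$ of $z=(z_1,\dots,z_n)$ is *$D$-dominated* if $\mu(z_i\mid z_{-i})\le D\nu_i(z_i)$ for all $i$ and all $z$ in its support.

### B. The Guarantee and the Mechanism

**Theorem 1 (Single Block).** Let $\beta\in(0,1]$ and $D\ge1$. Set
$$L=3\ln\frac{3Dnk}\beta,\qquad b=2\eta\sqrt{kL},\qquad\alpha=\frac1{4kL},$$
and assume $b\le1/20$. There is an online mechanism with the following properties for every analyst.

(a) Replacing one record changes the density of every transcript by a factor of at most $e^{20b}$.

(b) If $z$ has a $D$-dominated law, then the joint law of $z$ and the transcript is within total variation distance $\beta$ of that under the ideal process with halting rate $\alpha$.

If $L>k/4$, then $2k\eta\le2b$ and the ideal process itself proves the theorem. We therefore assume $L\le k/4$. Put $\theta=\beta/4$ and $\kappa=\sqrt{L/k}/\eta$. We will use
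$$\kappa\eta\le\tfrac12,\qquad\kappa b=2L,\qquad\kappa^2k\eta^2=L,\qquad\eta=b\sqrt\alpha\le\tfrac b2\le\tfrac1{40}.$$

Fix a sequence of answers, which determines the queries. The following quantities are defined for every tilt sequence $\lambda=(\lambda_1,\dots,\lambda_j)\in\Lambda_1\times\dots\times\Lambda_j$.

*Accounts.* For each possible record $u\in\Omega_i$, let $\ell_{i0}(u)=0$ and
$$c_{ij}(u)=\mathbf 1\{|\ell_{i,j-1}(u)|\le b\},\qquad\ell_{ij}(u)=\ell_{i,j-1}(u)+c_{ij}(u)\langle\lambda_j,w_{ij}(u)\rangle.$$
Call $u$ *frozen* at round $j$ if $|\ell_{ij}(u)|>b$. A frozen record stays frozen, and $|\ell_{ij}(u)|\le2b$ always. Let
$$\varphi_j=\sum_i\nu_i\{u:\ u\text{ is frozen at round }j\}.$$

*Penalty.* Some tilt sequences freeze likely records. We suppress them by a penalty that does not involve the data:
$$K^\pm_{ij}(u)=\prod_{r\le j}\big(1\pm\kappa c_{ir}(u)\langle\lambda_r,w_{ir}(u)\rangle\big),\qquad\psi_j=\frac\theta{2n}\sum_i\mathbb E_{\nu_i}\big[K^+_{ij}+K^-_{ij}\big].$$
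Then $\psi_j\ge0$, $\psi_0=\theta$, and $\psi_j-\psi_{j-1}=\langle\lambda_j,g_j\rangle$, where
$$g_j=\frac{\theta\kappa}{2n}\sum_i\mathbb E_{\nu_i}\big[(K^+_{i,j-1}-K^-_{i,j-1})\,c_{ij}w_{ij}\big].$$

*Weights.* Define
$$T_j(\lambda)=\exp\Big(\sum_i\ell_{ij}(z_i)-\psi_j+\theta\Big)\prod_{r\le j}m_r(y_r,\lambda_r),\qquad V_j=\frac1{\sum_\lambda T_j(\lambda)},\qquad G_j=V_jT_j.\tag{3}$$
Thus $V_0=1$, and $G_j$ is a probability distribution on tilt sequences.

The modified sum $F_j^\lambda=\sum_ic_{ij}(z_i)w_{ij}(z_i)-g_j$ does not depend on $\lambda_j$ or $y_j$. Moreover, $T_j=T_{j-1}\,m_j(y_j,\lambda_j)\,e^{\langle\lambda_j,F_j^\lambda\rangle}$. Summing over $\lambda_j$ and applying (1) gives
$$V_j=V_{j-1}h_j(y_j),\qquad h_j(y)=\Big(\mathbb E_{\lambda\sim G_{j-1}}\frac1{p_j(y\mid F_j^\lambda)}\Big)^{-1}.\tag{4}$$
A harmonic mean is at most the arithmetic mean, so the *deficit* $a_j=1-\int h_j$ is nonnegative.

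> **Algorithm 1 (round $j$).**
> 1. With probability $\alpha$, halt.
> 2. Otherwise, draw $y_j$ from the sub-probability density $h_j$, and halt with the remaining probability $a_j$.

This mechanism is online, since $h_j$ involves only features from rounds $r\le j$.

### C. Proof of Theorem 1

We first write the deficit in a form that shows it to be stable. We then prove privacy and use the same estimates to prove accuracy.

**Lemma 1.** Let $h$ be the harmonic mean of finitely many positive probability densities $p_\lambda$ under a distribution $G$. Then
$$1-\int h=\min_\phi\ \mathbb E_G\int\frac{(p_\lambda-\phi)^2}{p_\lambda},$$
where $\phi$ ranges over functions of $y$. The minimum is attained at $\phi=h$.

*Proof.* At each $y$,
$$\mathbb E_G\frac{(p_\lambda-\phi)^2}{p_\lambda}=\mathbb E_Gp_\lambda-2\phi+\frac{\phi^2}h=\mathbb E_Gp_\lambda-h+\frac{(\phi-h)^2}h.$$
Integrate over $y$. ∎

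**Privacy.** Replace one record, keep the answers fixed, and mark the new quantities with primes. Only one account in (3) changes, and $F_j^\lambda$ changes by at most $2$ in each coordinate. Writing $p_\lambda=p_j(\cdot\mid F_j^\lambda)$, we obtain
$$T_j'\le e^{4b}T_j,\qquad V_j'\le e^{4b}V_j,\qquad G_j'\le e^{8b}G_j,\qquad p_\lambda'\le e^{2\eta}p_\lambda,\tag{5}$$
and the same inequalities with the two databases exchanged.

A transcript without a halt has density $(1-\alpha)^kV_k$, which (5) controls. A transcript that halts in round $j$ has density
$$(1-\alpha)^{j-1}V_{j-1}\big(\alpha+(1-\alpha)a_j\big).\tag{6}$$

To bound $a_j'$, apply Lemma 1 to the primed quantities with $\phi=h_j$. Since $|p'_\lambda-p_\lambda|\le3\eta p_\lambda$, (5) and Minkowski's inequality give
$$a_j'\le e^{9b}\,\mathbb E_{G_{j-1}}\int\frac{(p_\lambda'-h_j)^2}{p_\lambda}\le e^{9b}\big(\sqrt{a_j}+3\eta\big)^2.$$
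Using $\eta=b\sqrt\alpha$ and $b\le1/20$,
$$\big(\sqrt{a_j}+3\eta\big)^2\le a_j+3b(a_j+\alpha)+9b^2\alpha\le(1+3b)a_j+4b\alpha.$$
Hence $\alpha+(1-\alpha)a_j'\le e^{13b}(\alpha+(1-\alpha)a_j)$. The density (6) therefore changes by a factor of at most $e^{17b}$, which proves (a).

**Accuracy.** We first omit Step 1 of the algorithm and compare with the ideal process that never halts. Let $U_j=\prod_{r\le j}p_r(y_r\mid F_r)$ be the ideal density. By (1),
$$\frac1{U_j}=\sum_\lambda T_j^\circ(\lambda),\qquad T_j^\circ(\lambda)=\prod_{r\le j}m_r(y_r,\lambda_r)e^{\langle\lambda_r,F_r\rangle}.$$
Comparing with (3),
$$T_j=T_j^\circ\exp\Big(\theta-\psi_j-\sum_i\sum_{r\le j}(1-c_{ir}(z_i))\langle\lambda_r,w_{ir}(z_i)\rangle\Big).\tag{7}$$

Let $\zeta=\theta^2/(4Dk)$. Call $\lambda$ *exceptional* at round $j$ if some actual record $z_i$ is frozen although $\varphi_j\le\zeta$. Let $v_j$ be the $G_j$-probability of the exceptional sequences, so that $v_0=0$.

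**Lemma 2.** For all records and answers, $V_j\ge e^{-\theta}(1-v_j)U_j$.

*Proof.* We claim that $T_j\le e^\theta T_j^\circ$ for every sequence that is not exceptional. If no actual record is frozen, the double sum in (7) vanishes, and the claim follows from $\psi_j\ge0$.

Otherwise $\varphi_j>\zeta$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, every frozen record $u$ satisfies
$$\max_\pm K^\pm_{ij}(u)\ge e^{\kappa b-\kappa^2k\eta^2}=e^L.$$
It follows that
$$\psi_j\ge\frac{\theta e^L\zeta}{2n}=\frac{27}{512}(Dnk)^2\ge nk\eta.$$
The double sum in (7) has absolute value at most $nk\eta$, so the claim holds in this case too.

Summing over these sequences gives $(1-v_j)/V_j\le e^\theta/U_j$. ∎

**Lemma 3.** If $\mu$ is $D$-dominated, then for each $j\ge1$,
$$\mathbb E_{z\sim\mu}\int V_{j-1}\,p_j(y_j\mid F_j)\,v_j\ dy_1\cdots dy_j\le2D\zeta.$$

*Proof.* Consider the measure on $(z,y_1,\dots,y_j,\lambda)$ given by
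$$H=\mu(z)\cdot V_{j-1}\,p_j(y_j\mid F_j)\,G_j(\lambda).$$
Its total mass is at most one. The quantity to be bounded is the $H$-mass of the event that $\lambda$ is exceptional.

By (2) and (5), replacing one record changes the factor after $\mu(z)$ by at most $e^{4b+2\eta+8b}\le e^{13b}\le2$. Hence, under $H$, the conditional law of $z_i$ given $(z_{-i},y_1,\dots,y_j,\lambda)$ is at most $2D\nu_i$.

The answers and tilts determine both $\varphi_j$ and the set of frozen records in each $\Omega_i$. A union bound over users now gives
$$H(\lambda\text{ is exceptional})\le2D\int\varphi_j\mathbf 1\{\varphi_j\le\zeta\}\,dH\le2D\zeta.\qquad∎$$

If $v_{j-1}\le\theta$, then Lemma 2 and $\theta\le1/4$ give $U_{j-1}\le2V_{j-1}$. Under the ideal process, the probability that $j$ is the first round with $v_j>\theta$ is therefore at most
$$\frac2\theta\,\mathbb E_\mu\int V_{j-1}\,p_j(y_j\mid F_j)\,v_j\le\frac{4D\zeta}\theta=\frac\theta k.$$
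Thus $v_k\le\theta$ with ideal probability at least $1-\theta$. Applying Lemma 2 once more,
$$\mathbb E_\mu\int\min\{U_k,V_k\}\ge e^{-\theta}(1-\theta)^2\ge1-\beta.$$
The two joint laws are thus within total variation distance $\beta$.

Restoring Step 1 truncates both transcripts at an independent geometric time, which cannot increase their distance. This proves (b). ∎

### D. Summary

Freezing users separately for each tilt sequence makes the likelihood stable on every database. The harmonic mean lets this likelihood be generated one answer at a time. The probability mass that it loses becomes a halt, and Lemma 1 shows that the halt is private as well. None of the bounds depends on $|\Omega_i|$, so a record can be an entire trajectory.

## V. Square-Root Composition: The Infinite Horizon

### A. Sequential Composition

Divide time into *blocks* $\{s+1,\dots,s+\tau\}$ with $s\in\{0,\tau,2\tau,\dots\}$. The next lemma applies the recursion of [1] to whole blocks.

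**Lemma 4.** Let the users be $\tau$-mixing, and let $\epsilon_0\le1/4$. Suppose that, given the earlier transcript, the outputs of each block are generated causally from that block's data and fresh randomness. Suppose also that replacing one user's trajectory in the block changes their density by a factor of at most $e^{\epsilon_0}$. Then the peak risk is at most $4\epsilon_0$, and the risk at the end of each block is at most $3\epsilon_0$.

The proof is in Appendix A. Restarting Algorithm 1 after a halt now answers Question 1 for additive queries.

**Theorem 2 (Adaptive Composition).** Let the users be $\tau$-mixing with known laws. Let $\beta\in(0,1]$ and $R=\lceil\log_2(2/\beta)\rceil$, and suppose that
$$\epsilon:=160R\,\eta\sqrt{3\tau\ln(18Rn\tau/\beta)}\le1.$$
In each slot $t$, let an $\eta$-additive query about $X_t$ be chosen as a function of the earlier answers. Then there is a mechanism that responds in the same slot and has peak risk at most $\epsilon$. Moreover, conditionally on the transcript before any block, the joint law of that block's data and answers is within total variation distance $\beta$ of the law under ideal answers.

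The proof is in Appendix B. In Example 1, ideal answers have peak risk $2\eta\tau$. For fixed $\beta$, Theorem 2 produces nearly the same answers in each block with peak risk $O(\eta\sqrt{\tau\ln(n\tau)})$.

### B. Tradeoff Between Privacy and Utility

For mean-square error, the factor $R$ can be avoided by giving the backup copies geometrically decreasing budgets.

**Theorem 3 (Achievable Error).** There is an absolute constant $C$ such that, for all $n\ge2$, $\tau\ge1$, and $\epsilon\in(0,1]$,
$$\mathrm{MSE}^*(n,\tau,\epsilon)\le C\min\Big\{n,\ \frac{\tau\ln n}{\epsilon^2},\ \frac{\tau^2}{\epsilon^2}\Big\}.$$

The proof is in Appendix C.

## VI. A Lower Bound from the Sliding Window

**Theorem 4 (Lower Bound).** There is an absolute constant $c>0$ such that, for all $n\ge2$, $\tau\ge1$, and $\epsilon\in(0,1]$, every mechanism with peak risk at most $\epsilon$ in Example 1 satisfies
$$\sup_t\mathbb E(Y_t-F_t)^2\ge c\min\Big\{n,\ \frac\tau{\epsilon^2}\ln\Big(2+\frac{n\epsilon^2}\tau\Big),\ \frac{\tau^2}{\epsilon^2}\Big\}.$$

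*Proof.* Let $\sigma^2$ be the peak error. The database $z=X_\tau$ is a uniform $n\times\tau$ sign matrix with column sums $F_1,\dots,F_\tau$. Let $M(z)$ be the conditional law of $Y=(Y_1,\dots,Y_\tau)$ given $z$. By Definition 1, $M$ is $\epsilon$-DP with respect to rows.

*Step 1: $\sigma^2\ge\min\{n,\tau/\epsilon^2\}/32$.*

Suppose first that $\tau/\epsilon^2<8$. Given $Y$ and all other entries, the odds of $z_{11}$ lie in $[e^{-1},e]$. Hence $\sigma^2\ge4e/(1+e)^2>1/2$, which suffices.

Otherwise let $n'=\min\{n,\lfloor\tau/(8\epsilon^2)\rfloor\}\ge1$. Treat all rows after the first $n'$ as internal randomness, and subtract their sums from $Y$. This gives an $\epsilon$-DP mechanism on $n'$ rows with the same errors. For the rest of this step, $z$, $F$, and $Y$ refer to that mechanism.

Neighboring output laws of an $\epsilon$-DP mechanism have relative entropy at most $\epsilon(e^\epsilon-1)\le2\epsilon^2$ [2]. Since the rows are independent,
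$$I(z;Y)\le\sum_iI(z_i;Y\mid z_{-i})\le2n'\epsilon^2\le\tau/4.$$

Let $\bar F=\mathbb E[F\mid Y]$. We have $\mathbb Ee^{\langle v,F\rangle}\le e^{n'\|v\|_2^2/2}$ for every fixed $v$. Applying the variational formula for relative entropy to each posterior, with $v=\bar F/n'$, gives $\mathbb E\|\bar F\|_2^2\le2n'I(z;Y)$. Therefore
$$\tau\sigma^2\ge\mathbb E\|F\|_2^2-\mathbb E\|\bar F\|_2^2\ge n'\tau/2.$$
Since $n'\ge\min\{n,\tau/\epsilon^2\}/16$, Step 1 follows.

*Step 2: hiding a sign vector in a few rows.*

Return to all $n$ rows, and let $J=\min\{\tau,\lfloor\log_2(n\epsilon^2/\tau)\rfloor\}$. If $J<960$, then $\tau$ or $\ln(2+n\epsilon^2/\tau)$ is bounded by an absolute constant, and Step 1 proves the theorem. Assume $J\ge960$.

Let $B$ be the largest odd integer not exceeding $\tau/J$, and let $k=JB$. Then $\tau/3\le k\le\tau$. Split the first $k$ columns into $J$ groups of size $B$.

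Draw $s\in\{\pm1\}^k$ uniformly and independently of $(z,Y)$. Let $A_s$ be the set of rows $u$ for which the sum of $s_ju_j$ is positive in every group. A uniform row lies in $A_s$ with probability $\delta=2^{-J}$. For $j\le k$,
$$\mathbb E[u_j\mid u\in A_s]=\gamma s_j,\qquad\gamma=\frac{\mathbb E|S_B|}B\ge\frac1{\sqrt{3B}},$$
where $S_B$ is a sum of $B$ independent signs. The last inequality follows from $\mathbb E|S_B|\ge(\mathbb ES_B^2)^{3/2}/(\mathbb ES_B^4)^{1/2}$.

Put $N=k/(20\epsilon)$ and $q=N/(n\delta)$. Since $n\delta\ge\tau/\epsilon^2$, we have $q\le\epsilon/20$. Form $\tilde z$ by negating each row of $z$ that lies in $A_s$, independently with probability $q$. The expected number of negated rows is $N$.

Given $s$, the rows of $\tilde z$ are independent, with density $1-q\mathbf 1_{A_s}+q\mathbf 1_{-A_s}$ relative to the uniform law. Bounding relative entropy by $\chi^2$-divergence gives
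$$I(s;\tilde z)\le2n\delta q^2=2Nq\le k/200.$$
By convexity of relative entropy and group privacy,
$$I(s;Y\mid\tilde z)\le\mathbb E\,\mathrm{KL}\big(M(z)\,\|\,M(\tilde z)\big)\le\epsilon N=k/20.$$
Thus $I(s;\tilde z,Y)\le0.055k$.

By Fano's inequality, guessing the bits of $s$ with average error probability at most $1/4$ requires information at least $k(\ln2-H_2(1/4))>0.13k$, where $H_2$ is binary entropy in nats. Every guess based on $(\tilde z,Y)$ therefore has average error probability above $1/4$.

*Step 3: accurate answers would reveal the sign vector.*

Guess $s_j$ by the sign of
$$Y_j-\sum_i\tilde z_{ij}=(Y_j-F_j)+2Z_j,\qquad Z_j=\sum_{i\text{ negated}}z_{ij}.$$
Given $s$, the variable $Z_j$ has mean $N\gamma s_j$ and variance at most $N$. By Markov's inequality, the guess is wrong with probability at most $(2\sigma^2+8N)/(4N^2\gamma^2)$. Step 2 then implies
$$2\sigma^2+8N\ge N^2\gamma^2.$$
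Since $N\gamma^2\ge J/(60\epsilon)\ge16$, we conclude that
$$\sigma^2\ge\frac{N^2\gamma^2}4\ge\frac{\tau J}{14400\,\epsilon^2}.$$
By the definition of $J$, this proves the theorem. ∎

Theorems 3 and 4 together answer Question 2 outside one range of $n$.

**Corollary 1.** Let $\epsilon\le1$. If $n\le\tau/\epsilon^2$, then $\mathrm{MSE}^*(n,\tau,\epsilon)=\Theta(n)$. If $n\ge(\tau/\epsilon^2)^{1+a}$ with $a>0$, then
$$\mathrm{MSE}^*(n,\tau,\epsilon)=\Theta\Big(\frac{\tau\min\{\tau,\ln n\}}{\epsilon^2}\Big),$$
with constants that depend only on $a$.

*Proof.* In the first case, all three terms in Theorem 4 are $\Omega(n)$. In the second case, $x=n\epsilon^2/\tau\ge n^{a/(1+a)}$. The middle term in Theorem 4 is then $\Omega(\tau\ln n/\epsilon^2)$, and it is $O(n)$ because $\ln(2+x)\le2x$ for $x\ge1$. ∎

## VII. Conclusion

For additive queries about independent Markov users with known laws, age-dependent DP admits square-root composition in real time, with pure privacy and average-case accuracy. For sums with $n\ge(\tau/\epsilon^2)^{1+a}$, the worst-case root-mean-square error falls from $\tau/\epsilon$ to order $\sqrt{\tau\min\{\tau,\ln n\}}/\epsilon$, and no mechanism does better.

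Three questions remain open here. Our bounds differ by up to a logarithmic factor when $n$ is only slightly larger than $\tau/\epsilon^2$. Algorithm 1 sums over exponentially many tilt sequences, and we do not have an efficient version. Finally, the proof uses the form (1), so it does not cover arbitrary DP queries.

## Appendix

### A. Proof of Lemma 4

Fix a transcript, and let $Q_t(X)$ be the density of its first $t$ outputs given $X_t=X$. Thus $Q_0=1$. Let $s$ be a multiple of $\tau$, and assume inductively that $Q_s$ changes by a factor of at most $e^{3\epsilon_0}$ between neighbors. For $s<t\le s+\tau$, the Markov property gives
$$Q_t(X)=\mathbb E\big[Q_s(X_s)\,q(X_{s+1},\dots,X_t)\mid X_t=X\big],$$
where $q$ is the density of the current block's outputs up to slot $t$.

Let $X$ and $X'$ differ in user $i$. Condition on the trajectories of the other users, whose law is the same in both cases. As a function of user $i$'s data, $q$ varies by a factor of at most $e^{\epsilon_0}$, and $Q_s$ varies by a factor of at most $e^{3\epsilon_0}$. The two laws of $x_{i,s}$ are within total variation distance $\Delta(t-s)$. Hence
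$$Q_t(X)\le e^{\epsilon_0}\big(1+\Delta(t-s)(e^{3\epsilon_0}-1)\big)\,Q_t(X').$$

This factor is always at most $e^{4\epsilon_0}$. At $t=s+\tau$, it is at most $e^{\epsilon_0}(1+e^{3\epsilon_0})/2\le e^{3\epsilon_0}$, because $e^x+e^{-2x}\le2$ on $[0,1/4]$. This completes the induction. ∎

### B. Proof of Theorem 2

In each block, let the records be the users' trajectories, and let $\nu_i$ be their stationary laws. Run the mechanism of Theorem 1 with $k=\tau$, $D=3$, and error $\beta/(2R)$. These choices give $b=\epsilon/(80R)$. When a run halts, announce the halt and pass the pending query to a fresh run. After $R$ halts, remain silent until the block ends.

The block has privacy loss at most $20Rb=\epsilon/4$. Lemma 4 therefore gives peak risk at most $\epsilon$.

Now condition on the whole transcript at the start of a run. The law of the records is $\prod_i\nu_i$, reweighted by two factors. Earlier blocks contribute $\mathbb E[Q_s(X_s)\mid z]$. Replacing $z_i$ affects only the conditional law of $x_{i,s}$, so this factor changes by at most $e^{3\epsilon/4}$. Earlier runs in the same block contribute a factor that changes by at most $e^{\epsilon/4}$. Since $e^\epsilon\le3$, the conditional law is $3$-dominated.

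Replace the runs by ideal processes with halting rate $\alpha$, one at a time, from the last to the first. At each replacement the preceding runs are unchanged, so Theorem 1(b) applies. The total variation cost is at most $\beta/2$ in all.

After these replacements, every query receives its ideal answer unless all $R$ runs halt. Each run halts with conditional probability at most $\tau\alpha\le1/2$. All of them halt with probability at most $2^{-R}\le\beta/2$. ∎

### C. Proof of Theorem 3

Publishing $\mathbb EF_t$ has zero risk and error at most $n$. Publishing ideal noisy sums with $\eta=\epsilon/(8\tau)$ has peak risk at most $\epsilon$ by Lemma 4, and error $16\pi^2\tau^2/\epsilon^2$.

For the remaining term, we may assume $\tau\ln n/\epsilon^2\le n$, so that $\tau\le2n$. Let $R=\lceil\log_2n\rceil$. In each block, run $R$ independent copies of the mechanism of Theorem 1 in parallel on the noisy-sum queries. Use the stationary laws as references, with $k=\tau$, $D=1$, and $\beta=1/(Rn^2)$. Then $3\le L=O(\ln n)$. Copy $r\in\{1,\dots,R\}$ uses
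$$\eta_r=\frac{\epsilon\,2^{-r}}{160\sqrt{\tau L}}.$$

Copy $r$ has privacy loss at most $\epsilon2^{-r}/4$, so the block has loss at most $\epsilon/4$. By Lemma 4, the copies together have peak risk at most $\epsilon$.

In each slot, publish the answer of the first copy that has not halted, clipped to $[-n,n]$. Publish $0$ if all copies have halted. The squared error never exceeds $4n^2$.

The copies are conditionally independent given the data. Replacing all of them by ideal processes with halting therefore changes the joint law by at most $R\beta$, and changes the mean-square error by at most $4$.

Each ideal copy halts within the block with probability at most $1/(4L)\le1/12$, independently of the data, the noise, and the other copies. The error in any slot is thus at most
$$\sum_{r=1}^R12^{1-r}\frac{\pi^2}{4\eta_r^2}+12^{-R}n^2+4=O\Big(\frac{\tau\ln n}{\epsilon^2}\Big).\qquad∎$$
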